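\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.05in]{geometry}
\usepackage[round,sort]{natbib}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\op}{\mathcal L}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal S}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\ex}{\mathbf E}
\newcommand{\Qb}{\overline Q}
\newcommand{\Gb}{\overline G}
\newcommand{\uV}{\underline V}
\newcommand{\ow}{\overline w}
\newcommand{\uv}{\underline v}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
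\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\title{Continuity, Strong Comparison, and Markov Chain Approximation
in Exit Time Control of Regime-Switching Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider exit time control of possibly degenerate regime-switching diffusions in any dimension. The data are bounded, the coefficients are Lipschitz in the state, and the domain satisfies a uniform cone condition. Suppose that the value function, extended by the exit cost, is continuous at an initial point, and that no relaxed trajectory from this point spends positive time in the discontinuity set before leaving the closed domain. We prove that strong comparison for the Hamilton-Jacobi-Bellman system holds at this point, and that every locally consistent Markov chain approximation converges there. Consequently, if trajectories cannot slide along the boundary, the following are equivalent for each fixed cost: interior continuity of the value function, strong comparison in the interior, locally uniform convergence of one approximation, and locally uniform convergence of all approximations to the value function. Boundary points need not be regular. Examples show that the equivalence can fail in the presence of sliding, and that regime switching alone can cause the failure.
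\end{abstract}

\section{Introduction}\label{sect-intro}

Many problems of risk theory ask for the best way to run a company up to the time of ruin; see \cite{Schmidli} and \cite{TaksarM} for reinsurance, and \cite{Asmussen} for risk processes in a Markovian environment. Their value functions are rarely explicit. One characterizes them through the Hamilton-Jacobi-Bellman (HJB) equation and computes them by the Markov chain approximation method of \cite{KD}. When the noise degenerates, both tasks meet the \emph{tangency problem}: a trajectory may touch the boundary without crossing it, so that an arbitrarily small perturbation changes the exit time by a fixed amount.

\cite{Zhu} studied this problem for a regime-switching surplus process. Following \citet[Section V.2]{FS} and \cite{BSY}, that paper gave a sufficient condition for continuity of the value function $V$. Its stated motivation was that numerical approximations may fail when $V$ is discontinuous, and it left strong comparison and the convergence of approximations for future work. This raises the converse question. \emph{Is discontinuity of $V$ the only thing that can go wrong?}

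The known convergence theorems do not answer it. The probabilistic one \citep[Section 10.2]{KD} assumes that the exit time is almost surely continuous under the limit laws, which rules out tangency. The analytic one \citep{BS} assumes strong comparison, that is, comparison between semicontinuous sub- and supersolutions with the Dirichlet condition taken in the viscosity sense. This is a delicate property \citep{JS}. It was established by \cite{BP} for first order equations, and by \cite{BB}, \cite{BR}, and \cite{Chaumont} for second order ones, under hypotheses on the behavior of the coefficients at the boundary. For state constraints, \cite{Soner}, \cite{Katsoulakis}, and \cite{BN} use continuity of the subsolution at the boundary, at least along inward directions. For linear problems in which the boundary value is lost, see \cite{HSW}. All these conditions are sufficient ones, and they concern the boundary.

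In this paper we show that continuity is the right condition, and that it is needed only where trajectories spend time. We work in any dimension, with bounded data and a Lipschitz-type domain (Assumptions \ref{A1} and \ref{A2}). The noise may be controlled and arbitrarily degenerate. Extend $V$ to the boundary by the exit cost, and let $\D$ be its discontinuity set. The main results are as follows.

\begin{itemize}
\item Strong comparison holds, and every locally consistent approximation converges to $V$, at each point outside $\D$ from which no relaxed trajectory spends positive time in $\D$ before leaving the closed domain (Theorem \ref{thm-main}). Trajectories may hit $\D$, and they may touch the boundary tangentially.
\item Suppose that trajectories started inside spend no time on the boundary. Then interior continuity of $V$ is \emph{necessary and sufficient} for strong comparison in the interior, and also for locally uniform convergence of all approximations. Moreover, if one approximation converges locally uniformly, then its limit is $V$ and all the others converge too. With sliding allowed, the same equivalences hold on the union of the interior and a closed \emph{sliding set} that depends only on the dynamics and the domain (Theorem \ref{thm-equiv}).
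\end{itemize}

Thus, in the absence of sliding, a question about the boundary is reduced to interior regularity. As an application we obtain comparison and convergence for Langevin dynamics with controlled, nondegenerate velocity noise, where the inflow and outflow parts of the boundary meet along a grazing set (Corollary \ref{cor-kinetic}). We know of no earlier comparison theorem covering this fully nonlinear problem; for uncontrolled hypoelliptic processes, see \cite{RR}. Example \ref{exm-switch} exhibits a difficulty peculiar to systems: each of two regimes satisfies strong comparison, $V$ vanishes identically in the interior, and yet a natural approximation of the coupled problem fails.

The proof doubles the variables with a small shift, as in \cite{Soner}. The difficulty is that the shift must point inward where the controller wants to stay and outward where the controller wants to leave, while the discontinuous functions being compared do not separate these two parts of the boundary. We separate them by a smooth subsolution, supplied by the convex duality of \cite{FV}, and use the same subsolution as a penalty. A shift that changes sign produces errors of order one. These vanish at points of continuity, and elsewhere they are absorbed by a function that is small at the initial point and has a large generator on the bad set. Such functions resemble those attached to $B$-regular sets in pluripotential theory \citep{Sibony}.

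Section \ref{sect-form} formulates the problem. Section \ref{sect-comp} proves the comparison theorem, and Section \ref{sect-conv} derives the results on $V$ and its approximations. Applications and counterexamples are given in Section \ref{sect-appl}, and some remarks in Section \ref{sect-concl}. Appendix \ref{sect-app} contains the facts we need about smooth subsolutions.

We write $I_A$ for the indicator of $A$, and $C$ for a constant that may change from line to line. The class $C_b^\infty$ consists of the smooth functions that are bounded together with all their derivatives. The upper and lower semicontinuous envelopes of $f$ are $f^*$ and $f_*$.

\section{Problem Formulation}\label{sect-form}

Let $\al(\cdot)$ be a Markov chain on $\M=\{1,\dots,m_0\}$ with generator $(q_{ij})$, and put $\bar q=\max_i|q_{ii}|$. The state $X(t)\in\rr^d$ obeys
\begin{equation}\label{eq-sde}
dX(t)=b(t,X(t),\al(t),u(t))\,dt+\sigma(t,X(t),\al(t),u(t))\,dW(t),
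\end{equation}
with $X(s)=x$ and $\al(s)=i$. We use the weak formulation. A control consists of a filtered probability space on which $W$ is a Brownian motion and $\al$ is a Markov chain with the given generator, together with a progressively measurable process $u$ with values in a compact metric space $U$.

Let $G\subset\rr^d$ be open and $T>0$. Set
\[
Q=[0,T)\times G,\qquad \Qb=[0,T]\times\Gb,\qquad \partial Q=\Qb\setminus Q,\qquad \Sigma=[0,T]\times\partial G .
\]
Points of $\Qb$ are written $p=(t,x)$, and neighborhoods are taken relative to $\Qb$. With $\tau=T\wedge\inf\{t\ge s:X(t)\notin G\}$, the value function is
\[
V(s,x,i)=\inf_u\ex\Big[\int_s^\tau l(t,X(t),\al(t),u(t))\,dt+g(\tau,X(\tau),\al(\tau))\Big].
\]
In particular $V=g$ on $\partial Q\times\M$. The ruin problem corresponds to $G=(0,\infty)$. The next two assumptions are in force throughout.

\begin{assumption}\label{A1}
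The functions $b,\sigma,l,g$ are defined for $t\ge0$ and $x\in\rr^d$, and are bounded and uniformly continuous. The functions $b$ and $\sigma$ are Lipschitz in $x$, uniformly in the other variables.
\end{assumption}

\begin{assumption}\label{A2}
There are a vector field $e\in C_b^\infty(\rr^d;\rr^d)$ and a constant $c\in(0,1]$ such that $x+\e(e(x)+z)\in G$ whenever $x\in\Gb$, $0<\e\le c$, and $|z|\le c$.
\end{assumption}

Assumption \ref{A2} holds for half-spaces, orthants, and Lipschitz epigraphs, with $e$ constant. It holds for every bounded Lipschitz domain, by patching interior cone directions with a partition of unity.

For smooth $\varphi(t,x)$ and $f(t,x,i)$, let
\[
\A_i^u\varphi=\partial_t\varphi+b(\cdot,i,u)\cdot D\varphi+\tfrac12\tr\big(\sigma\sigma'(\cdot,i,u)D^2\varphi\big),\qquad
\op^uf(\cdot,i)=\A_i^uf(\cdot,i)+\sum_jq_{ij}f(\cdot,j),
\]
where the prime denotes transposition. The HJB system is
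\begin{equation}\label{eq-HJB}
\min_{u\in U}\,[\op^uV+l]=0\ \text{ in }Q\times\M,\qquad V=g\ \text{ on }\partial Q\times\M .
\end{equation}

\begin{defn}\label{defn-visc}
A bounded upper semicontinuous function $w$ on $\Qb\times\M$ is a \emph{subsolution} of \eqref{eq-HJB} if
\begin{equation}\label{eq-sub}
\min_{u\in U}\big[\A_i^u\varphi(p)+l(p,i,u)\big]+\sum_jq_{ij}w(p,j)\ge0
\end{equation}
whenever $\varphi$ is smooth, $w(\cdot,i)-\varphi$ has a local maximum at $p\in\Qb$, and either $p\in Q$ or $w(p,i)>g(p,i)$. A \emph{supersolution} is a bounded lower semicontinuous function satisfying the same condition with local minima and with both inequalities reversed.
\end{defn}

We fix a constant $C_\beta$ so large that
\[
\beta(t,x):=C_\beta(T-t)+\sqrt{1+|x|^2}\quad\text{satisfies}\quad \A_i^u\beta\le-1\ \text{ for all } i,u .
\]
Let $\F$ be the set of \emph{smooth subsolutions}, that is, of functions $f$ with $f(\cdot,i)\in C_b^\infty([0,T]\times\rr^d)$ for each $i$ and
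\[
\op^uf+l\ge0\ \text{ on }\Qb\times\M\times U,\qquad f\le g\ \text{ on }\partial Q\times\M .
\]
Put $\uV=\sup_{f\in\F}f$. Lemma \ref{lem-smooth} shows that $\uV$ is the smallest supersolution, and that $w\le g\le v$ at $t=T$ for every subsolution $w$ and supersolution $v$.

A \emph{relaxed trajectory} from $(s,x,i)$ is a solution $(X,\al)$ of the martingale problem for $\int_U\op^u\,\mu_t(du)$, where $\mu_t$ is a progressively measurable process of probability measures on $U$. The laws of the solutions of \eqref{eq-sde} from a fixed initial point are tight, and their weak limits are relaxed trajectories \citep{ENJ,KD}.

\begin{defn}\label{defn-negl}
A Borel set $\D\subset\Qb$ is \emph{negligible from} $(s,x,i)\in\Qb\times\M$ if every relaxed trajectory from $(s,x,i)$ satisfies
\[
\int_s^{\bar\tau}I_\D(t,X(t))\,dt=0\ \text{ a.s.},\qquad\text{where }\bar\tau=T\wedge\inf\{t\ge s:X(t)\notin\Gb\}.
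\]
The \emph{sliding set} $S$ is what remains of $\Sigma$ after removing all its relatively open subsets that are negligible from every point of $\Qb\times\M$.
\end{defn}

The set $S$ is closed and does not depend on $l$ or $g$. Since the removed part is a countable union of such open sets, $\partial Q\setminus S$ is negligible from every point.

\section{Comparison}\label{sect-comp}

We begin with an example which shows what the hypotheses have to exclude. It modifies \citet[Example 3.1]{Zhu} by letting the trajectory rest after the tangency.

\begin{exm}\label{exm-slide}
Take one regime, $G=(0,\infty)$, $T=2$, and
\[
dX=-2(1-t)^+dt,\qquad l=0,\qquad g(t,x)=(t-1)^+(2-t)^+ .
\]
Then $V=0$ throughout $Q$. Let $P=\{(t,((1-t)^+)^2):0\le t\le3/2\}$. This is an arc of a trajectory, and $g=1/4$ at its endpoint. Hence $w=\frac14I_P$ is a subsolution, and $w>V$ on $P\cap Q$. If $g$ is replaced by $-g$, then $-w$ is a supersolution that is smaller than $V$ on $P\cap Q$.

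So uniform continuity of $V$ in $Q$ does not imply comparison in $Q$, even if the boundary limit of $V$ lies on one side of $g$. The trajectory $P$ spends positive time at boundary points where $V$ jumps to the value $g$.
\end{exm}

We say that a compact set $K\subset\Qb$ \emph{admits barriers at} $(p_0,i_0)$ if for all $N,\delta>0$ there is a function $\phi$, with $\phi(\cdot,i)\in C_b^\infty$ for each $i$, such that
\begin{equation}\label{eq-barrier}
\phi\le0\ \text{ and }\ \op^u\phi\ge N I_K\ \text{ on }\Qb\times\M\times U,\qquad \phi(p_0,i_0)\ge-\delta .
\end{equation}
The following proposition is the core of the paper. A function on $\Qb\times\M$ is said to have a property at $p$ if it has that property in every regime.

\begin{prop}\label{prop-key}
Let $w$ be a subsolution and $v$ a supersolution. Let $\D\subset\Qb$, $p_0\in\Qb\setminus\D$, and $i_0\in\M$, and suppose that every compact subset of $\D$ admits barriers at $(p_0,i_0)$. Assume that one of the following holds.
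\begin{itemize}
\item[\rm(a)] At every $p\in\Qb\setminus\D$, $w$ is continuous, and $w\le g$ if $p\in\partial Q$.
\item[\rm(b)] At every $p\in\Qb\setminus\D$, $v$ is continuous. If $p\in\partial Q\setminus\D$, then either $v\ge g$ at $p$, or $w$ equals its upper limit from $Q$ at all points of $\partial Q$ near $p$.
\end{itemize}
If $v(p_0,i_0)=\uV(p_0,i_0)$, then $w(p_0,i_0)\le v(p_0,i_0)$.
\end{prop}

\begin{proof}
The order in which the parameters are chosen is essential, and we settle it first.

\medskip\noindent
Step 1: choice of parameters. Let $C_0\ge1$ bound $|w|$, $|v|$, and $|g|$. Fix $\delta,\kappa\in(0,1)$ and put $\Lambda=4C_0/\delta$. Choose $f\in\F$ with
\begin{equation}\label{eq-f}
\Lambda\,(v-f)(p_0,i_0)\le\delta .
\end{equation}
Recall that $f\le v$ on $\Qb\times\M$. Since $g-f$ is uniformly continuous, there are functions $\varsigma(\cdot,i)\in C_b^\infty$ with values in $[-1,1]$ such that
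\begin{equation}\label{eq-sign}
\varsigma=-1\ \text{ where }g-f\le\delta,\qquad \varsigma=1\ \text{ where }g-f\ge2\delta .
\end{equation}
Let $\xi(t,y,i)=\varsigma(t,y,i)e(y)$. Choose $\Lambda_1$ with $\Lambda_1(c/2)^4>2C_0$, and for $0<\e\le c$ define
\[
\psi_\e(t,x,y,i)=\Lambda_1|z|^4,\qquad z=\frac{x-y}\e-\xi(t,y,i).
\]
Let $\widehat\A_i^u$ be the generator, including $\partial_t$, of two copies $(x,y)$ of the diffusion in regime $i$, driven by the same Brownian motion and the same control value $u$. If $|z|\le c/2$, then $|x-y|\le C\e$. By the Lipschitz condition, the drift and diffusion coefficients of $z$ are then bounded independently of $\e$ and $u$. Therefore, for a constant $C_1$ independent of $\e$,
\begin{equation}\label{eq-C1}
\widehat\A_i^u\psi_\e\le C_1|z|^2\qquad\text{whenever }|z|\le c/2 .
\end{equation}
Next choose $\eta>0$ so small that $\eta_1:=2(1+\Lambda)\eta$ satisfies
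\begin{equation}\label{eq-eta}
\eta_1\le\delta,\qquad C_1(\eta_1/\Lambda_1)^{1/2}+\bar q\,\eta_1<\kappa .
\end{equation}

In case (a), call $p\in\Qb$ \emph{good} if it has an open neighborhood $B$ on which $w$ has oscillation at most $\eta$ in every regime, and on which $w\le g+\eta$ if $B$ meets $\partial Q$. In case (b), require instead that $v$ have oscillation at most $\eta$ on $B$ and, if $B$ meets $\partial Q$, that either $v\ge g-\eta$ on $B$ or $w$ equal its upper limit from $Q$ on $B\cap\partial Q$. The good points form an open set containing $\Qb\setminus\D$. Hence
\[
K=\{p\in\Qb:\ p\text{ is not good and }\kappa\beta(p)\le2C_0\}
\]
is a compact subset of $\D$. Take $\phi$ as in \eqref{eq-barrier} with $N=C_1c^2/4+2C_0\bar q$, and set
\[
\hat v=v+\Lambda(v-f)-\phi+\kappa\beta .
\]
Then $\hat v\ge v\ge f$. Moreover, at each $(p,i)$ with $p\in Q$ or $v(p,i)<g(p,i)$, we have in the viscosity sense
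\begin{equation}\label{eq-vhat}
\min_u[\op^u\hat v+l]\le-\kappa-\min_u\op^u\phi .
\end{equation}
Indeed, a test function for $\hat v$ yields one for $v$, and with the control that is minimizing for the latter we use the identity
\[
\op^u\hat v+l=(1+\Lambda)(\op^uv+l)-\Lambda(\op^uf+l)-\op^u\phi+\kappa\op^u\beta .
\]
Finally, let
\[
m_\e=\max\big\{w(t,x,i)-\hat v(t,y,i)-\psi_\e(t,x,y,i):\ t\in[0,T],\ x,y\in\Gb,\ i\in\M\big\}
\]
and $m=\limsup_{\e\downarrow0}m_\e$. The maximum is attained because $\beta$ is coercive.

\medskip\noindent
Step 2: good points. We claim that
\begin{equation}\label{eq-good}
w(p,j)-\hat v(p,j)\le\max(m,3\delta)+\eta_1\qquad\text{for all good }p\text{ and all }j\in\M .
\end{equation}

Consider case (a), and write $p=(t,y)$. If $y\in G$ or $\varsigma(p,j)=1$, then $x=y+\e\xi(p,j)$ belongs to $G$ for small $\e$, and $z=0$. Thus $m_\e\ge w(p,j)-\eta-\hat v(p,j)$. Otherwise $p\in\partial Q$ and $(g-f)(p,j)<2\delta$, so that $w-\hat v\le g+\eta-f\le3\delta$ at $(p,j)$.

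Consider case (b), and write $p=(t,x)$. If $x\in G$ or $\varsigma(p,j)=-1$, then $y=x-\e\xi(p,j)$ belongs to $G$ for small $\e$, and $z\to0$ as $\e\to0$. Thus
\begin{equation}\label{eq-good2}
w(p,j)-\hat v(p,j)\le m+(1+\Lambda)\eta .
\end{equation}
Otherwise $p\in\partial Q$ and $(g-f)(p,j)>\delta$, and there are two possibilities. If $v\ge g-\eta$ at $p$, then $(v-f)(p,j)\ge\delta/2$, whence $\hat v\ge-C_0+\Lambda\delta/2=C_0\ge w$ at $(p,j)$. If $w(p,j)$ is the limit of $w(p_n,j)$ along points $p_n\in Q$ tending to $p$, we apply \eqref{eq-good2} at $p_n$ and use $\limsup_n\hat v(p_n,j)\le\hat v(p,j)+(1+\Lambda)\eta$. This proves \eqref{eq-good}.

\medskip\noindent
Step 3: both viscosity inequalities hold at the maximum. We shall prove that $m\le3\delta$. Suppose not, and let $\e\downarrow0$ along a sequence with $3\delta<m_\e\to m$. Every maximizer $(t,x,y,i)$ satisfies $|z|\le c/2$ and $\kappa\beta(t,y)\le2C_0$. For small $\e$ it also has $t<T$, because $w\le g\le\hat v$ at time $T$.

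Suppose that $w(t,x,i)\le g(t,x,i)$. Then $3\delta<g(t,x,i)-f(t,y,i)$. For small $\e$, \eqref{eq-sign} gives $\varsigma(t,y,i)=1$. Therefore
\[
x=y+\e(e(y)+z)\in G .
\]
Suppose that $v(t,y,i)\ge g(t,y,i)$. Then at $(t,y,i)$ we have $\Lambda(g-f)\le\Lambda(v-f)\le2C_0$, so $g-f\le\delta$ and $\varsigma(t,y,i)=-1$. Since $e(y)-e(x)\to0$, for small $\e$
\[
y=x+\e(e(y)-z)\in G .
\]
Consequently \eqref{eq-sub} is available at $(t,x,i)$ and \eqref{eq-vhat} is available at $(t,y,i)$. The same is true at nearby points where $w$ and $v$ take nearby values.

\medskip\noindent
Step 4: the contradiction. For fixed $\e$, double the time variable as well, with the additional penalty $|t-t'|^2/\nu$. Apply the Crandall-Ishii lemma \citep[Theorem 3.2]{CIL} on the locally compact set $\Qb$, and subtract the two inequalities, using in both the control that is minimizing in \eqref{eq-vhat}. The first order terms produced by the time penalty cancel, and its second order terms do not enter since there is no noise in the time variable. Letting $\nu\to0$ and using \eqref{eq-C1}, we find a maximizer $(t,x,y,i)$ for $m_\e$ at which
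\begin{equation}\label{eq-CI}
\kappa+\min_u\op^u\phi(t,y,i)\le C_1|z|^2+\sum_{j\ne i}q_{ij}(\Delta_j-\Delta_i)+o(1).
\end{equation}
Here $\Delta_j=w(t,x,j)-\hat v(t,y,j)$, and the term $o(1)$, which comes from $l$, tends to zero with $\e$. Note that
\[
\Delta_i=m_\e+\Lambda_1|z|^4>0,\qquad \Delta_j\le2C_0 .
\]
Passing to a subsequence, we may assume that $i$ is fixed and that $(t,x)$ and $(t,y)$ tend to a point $p$ with $\kappa\beta(p)\le2C_0$.

If $p\in K$, then \eqref{eq-CI} gives $\kappa+N\le C_1c^2/4+2C_0\bar q=N$, which is absurd. So $p$ is good. By semicontinuity and \eqref{eq-good}, $\limsup\Delta_j\le m+\eta_1$ for every $j$. Taking $j=i$ we obtain $\limsup\Lambda_1|z|^4\le\eta_1$, and for all $j$ we obtain $\limsup(\Delta_j-\Delta_i)\le\eta_1$. Since $\op^u\phi\ge0$, \eqref{eq-CI} yields
\[
\kappa\le C_1(\eta_1/\Lambda_1)^{1/2}+\bar q\,\eta_1,
\]
contrary to \eqref{eq-eta}. Hence $m\le3\delta$.

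\medskip\noindent
Step 5. The point $p_0$ is good. By \eqref{eq-good}, \eqref{eq-f}, and \eqref{eq-barrier},
\[
w(p_0,i_0)\le\hat v(p_0,i_0)+4\delta\le v(p_0,i_0)+6\delta+\kappa\beta(p_0).
\]
Since $\delta$ and $\kappa$ are arbitrary, the proof is complete.
\end{proof}

Next we construct the barriers. We use the exponential penalization of \citet[Section V.2]{FS} and \cite{Zhu}, together with the case $\D=\emptyset$ of Proposition \ref{prop-key}, in which one may take $\phi=0$.

\begin{lem}\label{lem-barrier}
A compact set $K\subset\Qb$ that is negligible from $(p_0,i_0)$ admits barriers at $(p_0,i_0)$.
\end{lem}

\begin{proof}
Fix $N,\delta>0$. Put $d_G=\dist(\cdot,G)\wedge1$ and $\chi_n=(1-n\dist(\cdot,K))^+$, and define
\[
F_n(X)=\int_s^T\exp\Big(-n\int_s^td_G(X(r))\,dr\Big)\chi_n(t,X(t))\,dt,\qquad
U_n(s,x,i)=-N\sup_u\ex F_n(X).
\]
This is a control problem on the whole space with bounded Lipschitz running cost and discount rate. Its value function is continuous and solves its HJB equation in the viscosity sense \citep{FS,Zhu}. Since $d_G=0$ on $G$ and $U_n\le0$, $U_n$ is a subsolution of \eqref{eq-HJB} for the costs $l=-N\chi_n$ and $g=0$.

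The functionals $F_n$ are bounded and continuous on path space, and they decrease to $\int_s^{\bar\tau}I_K(t,X(t))\,dt$. Take $1/n$-optimal controls for $U_n(p_0,i_0)$, and let $X$ be a weak limit point of the corresponding trajectories. As $U_n$ increases with $n$, we have $-\lim_nU_n(p_0,i_0)\le N\ex F_k(X)$ for every $k$. The right-hand side tends to $0$ as $k\to\infty$, because $K$ is negligible. So we can fix $n$ with $U_n(p_0,i_0)>-\delta$.

Let $\F$ and $\uV$ now refer to the costs $(-N\chi_n,0)$. Proposition \ref{prop-key}(a), with $w=U_n$, $v=\uV$, and $\D=\emptyset$, gives $\uV(p_0,i_0)>-\delta$. Thus some $\phi\in\F$ has $\phi(p_0,i_0)>-\delta$. It satisfies $\op^u\phi\ge N\chi_n\ge NI_K$, and $\phi\le0$ on $\Qb\times\M$ because $0$ is a supersolution.
\end{proof}

A \emph{solution pair} consists of a subsolution $\ow$ and a supersolution $\uv$ such that $\uv\le\ow$ everywhere and $\uv\le g\le\ow$ on $\partial Q\times\M$. Its \emph{gap set} is the Borel set
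\[
\{p\in\Qb:\ \uv(p,i)<\ow(p,i)\text{ for some }i\}.
\]

\begin{thm}\label{thm-pair}
Assume {\rm\ref{A1}} and {\rm\ref{A2}}. Let $(\ow,\uv)$ be a solution pair with gap set $\D$. Suppose that $p_0\in\Qb\setminus\D$ and that $\D$ is negligible from $(p_0,i_0)$. Then every subsolution $w$ and every supersolution $v$ satisfy
\[
w(p_0,i_0)\le\uv(p_0,i_0)=\ow(p_0,i_0)\le v(p_0,i_0).
\]
\end{thm}

\begin{proof}
At each point outside $\D$, both $\ow$ and $\uv$ are continuous, and they equal $g$ if the point lies on $\partial Q$. By Lemma \ref{lem-barrier}, compact subsets of $\D$ admit barriers at $(p_0,i_0)$. Proposition \ref{prop-key}(a), applied to $\ow$ and $\uV$, gives $\ow\le\uV$ at $(p_0,i_0)$. Since $\uV$ is the smallest supersolution, it follows that $\ow=\uv=\uV\le v$ there. We may therefore apply Proposition \ref{prop-key}(b) to $w$ and $\uv$, which gives the remaining inequality.
\end{proof}

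\section{Markov Chain Approximation}\label{sect-conv}

We now describe the approximations. The definition is the local consistency condition of \cite{KD}, written with test functions and with time as a state variable.

\begin{defn}\label{defn-chain}
A \emph{locally consistent approximation} is a family of controlled Markov chains $(p_n,i_n)$ indexed by $h>0$. The chain lives on $Z^h\times\M$, where $Z^h\subset[0,\infty)\times\rr^d$ is a Borel set of nodes, and uses a countable control set $U^h\subset U$. For $p\in Z^h\cap Q$ it has a transition law $\pi^h(p,i,u;\cdot)$ and a time step $\Delta^h(p,i,u)$, both Borel in $p$, with $\inf\Delta^h>0$ for each $h$. As $h\to0$ we require:
\begin{itemize}
\item[(i)] Every $u\in U$ is a limit of points $u^h\in U^h$. Every $p\in\Qb$ is a limit of nodes $p^h\in Z^h$, which can be chosen outside $Q$ if $p\in\partial Q$.
\item[(ii)] The increments $|p_{n+1}-p_n|$ tend to zero uniformly.
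\item[(iii)] If $f(\cdot,i)\in C_b^\infty$ for each $i$, then uniformly in $(p,i,u)$,
\[
\int f\,d\pi^h(p,i,u;\cdot)-f(p,i)=\Delta^h(p,i,u)\big(\op^uf(p,i)+o(1)\big).
\]
\end{itemize}
With $n_*$ the first index for which $p_n\notin Q$, its value function is
\[
V^h(p,i)=\inf\ex\Big[\sum_{n<n_*}l(p_n,i_n,u_n)\Delta^h(p_n,i_n,u_n)+g(p_{n_*},i_{n_*})\Big].
\]
We say that it \emph{converges at} $(p,i)$ if $V^h(p^h,i)$ has one and the same limit for all choices of nodes $p^h\to p$.
\end{defn}

Such approximations exist; the Euler scheme driven by a simple random walk is one. Taking $f=t$ on $[0,T+1]$ in (iii) shows that $\ex\sum_{n<n_*}\Delta^h\le2(T+1)$ for small $h$. Hence $\ex n_*<\infty$, and the functions $V^h$ are uniformly bounded. Convergence at every point of $Q\times\M$ is the same as locally uniform convergence to a continuous function.

We use the dynamic programming principle for $V^h$ and for $V$. For $V$ it states that $V$ is universally measurable and that, for every stopping time $\theta\le\tau$ of $(X,\al)$,
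\begin{equation}\label{eq-DPP}
V(s,x,i)=\inf_u\ex\Big[\int_s^\theta l(t,X(t),\al(t),u(t))\,dt+V(\theta,X(\theta),\al(\theta))\Big].
\end{equation}
In the weak formulation this requires no continuity of $V$; see \cite{ET}. The next lemma is the argument of \cite{BS}, adapted to systems.

\begin{lem}\label{lem-limits}
The envelopes $(V^*,V_*)$, taken in $\Qb$, form a solution pair. So do the functions
\[
\ow(p,i)=\limsup_{h\to0,\ Z^h\ni p^h\to p}V^h(p^h,i),\qquad
\uv(p,i)=\liminf_{h\to0,\ Z^h\ni p^h\to p}V^h(p^h,i)
\]
for any locally consistent approximation.
\end{lem}

\begin{proof}
Only the viscosity inequalities need proof. Let $\ow(\cdot,i)-\varphi$ have a strict local maximum, equal to $0$, at $p$, where $p\in Q$ or $\ow(p,i)>g(p,i)$. We may assume that $\varphi\in C_b^\infty$. Suppose that \eqref{eq-sub} fails for some $u$. Put $f(\cdot,i)=\varphi$ and $f(\cdot,j)=\ow(p,j)+\eta$ for $j\ne i$. Choose first $\eta>0$ and then a ball $B$ about $p$ sufficiently small. Then there is $\gamma>0$ such that, for small $h$ and $u^h\to u$:
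\begin{itemize}
\item $\op^{u^h}f+l(\cdot,u^h)\le-\gamma$ on $B\times\{i\}$;
\item $V^h\le f-\gamma$ at every state that the chain can occupy when it first leaves $(B\cap Q)\times\{i\}$.
\end{itemize}
For the second property, use the definition of $\ow(p,j)$ if the regime has changed, the inequality $g(p,i)<\varphi(p)$ if the chain has left $Q$, and the strictness of the maximum otherwise. Run the chain with the constant control $u^h$ until it leaves $(B\cap Q)\times\{i\}$. Dynamic programming and (iii) give $V^h(\cdot,i)\le\varphi-\gamma$ at all nodes in $B$. This contradicts $\ow(p,i)=\varphi(p)$.

For $\uv$, reverse the signs. The failure of the supersolution inequality gives $\op^uf+l\ge\gamma$ on $B\times\{i\}$ for all $u$, and $V^h\ge f+\gamma$ at the exit states. Applying (iii) to an arbitrary policy and taking the infimum gives $V^h(\cdot,i)\ge\varphi+\gamma$ in $B$, again a contradiction. The proof for $V$ is the same, with \eqref{eq-DPP} and It\^o's formula in place of the discrete identities.
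\end{proof}

We can now state the main results. Let
\[
\D_V=\{p\in\Qb:\ V(\cdot,i)\text{ is discontinuous at }p\text{ for some }i\},
\]
where $V(\cdot,i)$ is regarded as a function on $\Qb$, equal to $g$ on $\partial Q$.

\begin{thm}\label{thm-main}
Assume {\rm\ref{A1}} and {\rm\ref{A2}}. Suppose that $p_0\in\Qb\setminus\D_V$ and that $\D_V$ is negligible from $(p_0,i_0)$. Then
\[
w(p_0,i_0)\le V(p_0,i_0)\le v(p_0,i_0)
\]
for every subsolution $w$ and supersolution $v$, and every locally consistent approximation converges to $V$ at $(p_0,i_0)$.
\end{thm}

\begin{proof}
The gap set of $(V^*,V_*)$ is $\D_V$, so the first assertion follows from Theorem \ref{thm-pair}. Applying it to the functions $\ow$ and $\uv$ of Lemma \ref{lem-limits} gives the second.
\end{proof}

For instance, in \citet[Example 3.1]{Zhu}, where $dX=2(t-1)\,dt$, the set $\D_V$ consists of the tangent parabola up to its point of contact and the inflow part of the boundary. It is negligible from every other point of $Q$. Theorem \ref{thm-main} thus gives convergence at all interior points where $V$ is continuous.

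\begin{thm}\label{thm-equiv}
Assume {\rm\ref{A1}} and {\rm\ref{A2}}. Let $E$ be a Borel set with $Q\subset E\subset\Qb$ such that $\Qb\setminus E$ is negligible from every point of $E\times\M$. One may always take $E=Q\cup S$, and one may take $E=Q$ if $\Sigma$ is negligible from every point of $Q\times\M$. For the given costs $l$ and $g$, the following are equivalent:
\begin{itemize}
\item[\rm(i)] $V$ is continuous at every point of $E$.
\item[\rm(ii)] $w\le v$ on $E\times\M$ for every subsolution $w$ and supersolution $v$.
\item[\rm(iii)] Every locally consistent approximation converges to $V$ at every point of $E\times\M$.
\item[\rm(iv)] Some locally consistent approximation converges at every point of $E\times\M$.
\end{itemize}
\end{thm}

\begin{proof}
If (i) holds, then $\D_V\subset\Qb\setminus E$, and Theorem \ref{thm-main} gives (iii). Clearly (iii) implies (iv). If (iv) holds, the pair $(\ow,\uv)$ of Lemma \ref{lem-limits} has its gap set in $\Qb\setminus E$, and Theorem \ref{thm-pair} gives (ii). Finally, (ii) gives $V^*\le V_*$ on $E\times\M$, which is (i).
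\end{proof}

\begin{rem}
If $V$ is continuous up to the boundary, which is the situation obtained in \citet[Theorem 3.4]{Zhu}, one may take $E=\Qb$. For bounded data this gives the comparison and convergence results asked for in Section 5 of that paper. The main content of Theorem \ref{thm-equiv}, however, lies in the case $E=Q$, where nothing is assumed about $V$ at the boundary.
\end{rem}

Where the controller is able to exit, it is not necessary that $V$ attain the boundary value. Let $\Gamma$ be the set of $(t,x)\in\Sigma$ with $t<T$ having the following property. Near $x$, $G=\{\rho>0\}$ for a $C^2$ function $\rho$ with $D\rho\ne0$, and for \emph{every} $i$ there is a $u$ such that
\[
\sigma'(t,x,i,u)D\rho(x)\ne0\qquad\text{or}\qquad\A_i^u\rho(t,x)<0 .
\]
This is the condition of \cite{BSY}. The set $\Gamma$ is open in $\partial Q$.

\begin{thm}\label{thm-exit}
Assume {\rm\ref{A1}} and {\rm\ref{A2}}. For $p_0\in Q$, Theorem {\rm\ref{thm-main}} remains true if one removes from $\D_V$ all points of $\Gamma$ at which $V$ has a limit from $Q$ in every regime.
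\end{thm}

\begin{proof}
First, every subsolution satisfies $w\le g$ on $\Gamma$; this goes back to \cite{BB}. Indeed, suppose that $w(p,i)>g(p,i)$ with $p\in\Gamma$. For a suitable $u$ and large $\nu$, the function $\psi=1-e^{-\nu\rho}$ satisfies $\A_i^u\psi\le-\gamma<0$ near $p$. The function $w(\cdot,i)-n^2\psi-n|\cdot-p|^2$ has local maxima $p_n\to p$ with $w(p_n,i)\to w(p,i)$. Then \eqref{eq-sub} gives $0\le-\gamma n^2+Cn$, which is false for large $n$.

Let $w^\circ$ be obtained from $w$ by replacing its values on $\Gamma$ by its upper limits from $Q$. Then $w^\circ$ is upper semicontinuous and is again a subsolution. To see this, note that there is nothing to check on $\Gamma$, where $w^\circ\le w\le g$. At a point of $\partial Q\setminus\Gamma$ with $w>g$, a function touching $w^\circ$ from above exceeds $g$ nearby, and therefore touches $w$ from above.

Let $\D$ be the reduced set. At the removed points, the limit of $V$ is at most $g$, so both $(V^*)^\circ$ and $V_*$ are continuous there. Proposition \ref{prop-key}(a), applied to $(V^*)^\circ$ and $\uV$, shows that $V=V_*=\uV$ at $(p_0,i_0)$. Proposition \ref{prop-key}(b) then applies to $w^\circ$ and $V_*$. Since $w^\circ=w$ in $Q$, the conclusions follow as before.
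\end{proof}

\section{Applications and Examples}\label{sect-appl}

To use Theorem \ref{thm-equiv} with $E=Q$, one has to exclude sliding and to prove interior continuity. We give a criterion for each.

\begin{prop}\label{prop-nosliding}
Let $p=(t,x)\in\Sigma$, and suppose that near $x$, $G=\{\rho>0\}$ with $\rho\in C^2$ and $D\rho\ne0$. Then $p\notin S$, provided that each regime $i$ satisfies one of the following:
\begin{itemize}
\item[\rm(i)] For every $u$, either $\sigma'D\rho\ne0$ or $\A_i^u\rho<0$ at $p$.
\item[\rm(ii)] On a neighborhood of $p$ in $\Sigma$, $\sigma'D\rho=0$ and $\A_i^u\rho>0$ for every $u$.
\end{itemize}
\end{prop}

\begin{proof}
For $\psi_\e=\e(1-e^{-\rho/\e})$ we have
\[
\A_i^u\psi_\e=e^{-\rho/\e}\Big(\A_i^u\rho-\frac{|\sigma'D\rho|^2}{2\e}\Big).
\]
Let $B$ be a small neighborhood of $p$ in $\Qb$. In case (i), compactness of $U$ gives $\gamma>0$ such that $\A_i^u\psi_\e\le-\gamma e^{-\rho/\e}$ on $B$ for small $\e$. In case (ii), $|\sigma'D\rho|\le C\rho$ on $B$, so $\A_i^u\psi_\e\ge\gamma e^{-\rho/\e}-C\e$. Put $f_\e(\cdot,i)=-\psi_\e$ in the first case and $f_\e(\cdot,i)=\psi_\e$ in the second. On $B$ we obtain
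\[
|f_\e|\le\e,\qquad \op^uf_\e\ge\gamma I_\Sigma-C\e .
\]
Given a relaxed trajectory and a rational time at which it lies in $B$, apply Dynkin's formula from that time until it leaves $B$ or $\bar\tau$ occurs. Letting $\e\to0$ shows that no time is spent on $\Sigma$ during this interval. Countably many such intervals cover almost all the time spent in $B$ before $\bar\tau$.
\end{proof}

The next result uses coupling by change of measure, in the spirit of \cite{GW}.

\begin{prop}\label{prop-interior}
Suppose that $X=(Y,Z)\in\rr^k\times\rr^k$ and that in $Q$ the dynamics have the form
\begin{equation}\label{eq-kinetic}
dY=Z\,dt,\qquad dZ=b_2(t,X,\al,u)\,dt+\sigma_2(t,X,\al,u)\,dW,
\end{equation}
where $\sigma_2\sigma_2'$ is invertible on $Q\times\M\times U$. Then $V$ is continuous in $Q$. The same is true if the component $Y$ is absent.
\end{prop}

\begin{proof}
Fix $(s_0,x_0)\in Q$, a closed ball $B\subset G$ centered at $x_0$, and a small $\theta>0$. Let $s$ be near $s_0$ and let $x,\tilde x$ be near $x_0$. Given a controlled trajectory $X$ from $(s,x,i)$, let $\tilde X$ start from $\tilde x$ and be driven by the same $u$ and $\al$ and by $W+\int a\,dt$. To define $a$, put
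\[
r=s+\theta-t,\qquad \upsilon=(\tilde Y-Y)/r,\qquad \zeta=\tilde Z-Z+3\upsilon ,
\]
and let $a$ be the least-norm solution of $\sigma_2(t,\tilde X,\al,u)\,a=(6\upsilon-5\zeta)/r$. We set $a=0$ from the first time $\vartheta$ at which $r=0$, or one of the processes leaves $B$, or $\int|a|^2dt=|x-\tilde x|$. If $Y$ is absent, take $\upsilon=0$ and $\sigma_2a=-2\zeta/r$ instead.

Before $\vartheta$ we have $d\upsilon=r^{-1}(\zeta-2\upsilon)\,dt$ when $Y$ is present, and in both cases
\[
d\zeta=\big(-2\zeta/r+b_2(\tilde X)-b_2(X)\big)dt+\big(\sigma_2(\tilde X)-\sigma_2(X)\big)dW .
\]
Hence $R=|\upsilon|^2+|\zeta|^2$ has drift at most $(C-3/r)R$. So $e^{-Ct}R/r^3$, stopped at $\vartheta$, is a nonnegative supermartingale on $[s,s+\theta)$. It follows that $\ex\int|a|^2dt\le C_\theta|x-\tilde x|^2$, and that $\sup_{t<\vartheta}R\to0$ in probability as $|x-\tilde x|\to0$. Thus, outside an event of probability at most $C\theta+o(1)$, both processes stay in $B$ until time $s+\theta$ and coincide afterwards.

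By Girsanov's theorem, $\tilde X$ is a controlled trajectory under a measure at total variation distance $o(1)$ from the original one. All these estimates are uniform in $u$ and $s$. Therefore
\[
V(s,\tilde x,i)\le V(s,x,i)+C\theta+o(1).
\]
Since $\theta$ is arbitrary, the functions $V(s,\cdot,i)$, for $s$ near $s_0$, are equicontinuous at $x_0$. Continuity in $s$ now follows from \eqref{eq-DPP} applied over a short time interval.
\end{proof}

\begin{cor}\label{cor-kinetic}
Assume {\rm\ref{A1}}. In each of the following cases, for all costs $l$ and $g$, strong comparison holds in $Q$ and every locally consistent approximation converges to $V$ locally uniformly in $Q$.
\begin{itemize}
\item[\rm(i)] $G=G_1\times G_2$ with bounded $C^2$ domains $G_1,G_2\subset\rr^k$, the dynamics in $Q$ are \eqref{eq-kinetic}, and $\sigma_2\sigma_2'$ is invertible on $\Qb\times\M\times U$.
\item[\rm(ii)] $G=(0,\infty)$, $\sigma\ne0$ on $Q\times\M\times U$, and the hypothesis of Proposition {\rm\ref{prop-nosliding}} holds at $(t,0)$ for almost every $t$.
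\end{itemize}
\end{cor}

\begin{proof}
Assumption \ref{A2} holds, and $V$ is continuous in $Q$ by Proposition \ref{prop-interior}. By Theorem \ref{thm-equiv}, it suffices to show that $\Sigma$ is negligible. In case (ii) this holds because $S$ is contained in a null set of times.

In case (i), let $\rho_1,\rho_2$ be $C^2$ defining functions of $G_1,G_2$, and consider a relaxed trajectory up to $\bar\tau$. Recall that the quadratic variation of a continuous semimartingale does not charge its level sets. The quadratic variation of $\rho_2(Z)$ has positive density on $\{Z\in\partial G_2\}$, so this set of times is null. Almost everywhere on $\{Y\in\partial G_1\}$, the time derivative $Z\cdot D\rho_1(Y)$ of $\rho_1(Y)$ vanishes. This derivative is a continuous semimartingale whose quadratic variation has positive density on $\{Y\in\partial G_1\}$. So this set of times is null as well.
\end{proof}

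In case (i) no information about $V$ at the grazing set $\{y\in\partial G_1,\ z\cdot D\rho_1(y)=0\}$ was needed. In case (ii) the ruin boundary may be repelling in some regimes and attainable in others, and it may change type over time.

Our last example shows why $\D_V$ and $\Gamma$ have to take all regimes into account at once.

\begin{exm}\label{exm-switch}
Let $G=(0,\infty)$, $\M=\{1,2\}$, $q_{12}=1$, $q_{21}=0$, and $U=[-1,1]$. Let $dX=u\,dt$ in regime 1 and $dX=dt$ in regime 2. Take
\[
l=0,\qquad g(t,x,1)=0,\qquad g(t,x,2)=-(T-t)^+ .
\]
Ruin cannot occur in regime 2, so $V=0$ on $Q\times\M$. If the switching is removed, each regime satisfies strong comparison in $Q$ by Theorem \ref{thm-equiv}: in regime 1 the value function is continuous on $\Qb$, and in regime 2 there is no sliding.

Consider the following chain on the grid of mesh $h$ in time and space, with $\Delta^h=h$ and rational controls. In regime 2 it moves one step to the right. In regime 1, with probability $h$, it switches to regime 2 and moves one step to the left. Otherwise it moves one step in the direction of $u$ with probability $|u|$, and stays put with probability $1-|u|$. The displacement at a switch contributes $O(h^2)$ to Definition \ref{defn-chain}(iii), so this approximation is locally consistent.

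In regime 1, steer the chain to the node $x=h$ at full speed and wait there. A switch then causes an exit in regime 2. With $r=T-t-x>0$, this policy shows that
\[
\limsup_{h\to0}V^h(p^h,1)\le-e^{-x}\int_0^re^{-a}(r-a)\,da<0=V(t,x,1)\qquad\text{as }p^h\to(t,x)\in Q .
\]
Thus convergence fails on an open set, and by Lemma \ref{lem-limits} so does strong comparison. The sliding takes place in regime 1, where $V$ is continuous, whereas the discontinuity lies in regime 2, where no sliding is possible.
\end{exm}

\section{Conclusions and Remarks}\label{sect-concl}

Under Assumptions \ref{A1} and \ref{A2}, strong comparison and the convergence of Markov chain approximations can fail only at a discontinuity of the value function, or at a point from which some relaxed trajectory spends positive time at such discontinuities. In the absence of sliding, both properties hold throughout the interior exactly when the value function is continuous there.

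Some condition on the domain is indispensable. For Brownian motion in $G=\rr\setminus\{0\}$ with $l=1$ and $g=0$, the value function is continuous on $\Qb$, while $T-t$ is a larger subsolution.

Several questions remain. Our argument gives no rate of convergence, since the choice of $f$ in \eqref{eq-f} is not quantitative. It uses the Bellman structure in \eqref{eq-vhat} and in Lemma \ref{lem-smooth}, so it does not cover games. We have also assumed bounded data, whereas \cite{Zhu} allows coefficients of linear growth and costs of polynomial growth.

\appendix
\section{Smooth Subsolutions}\label{sect-app}

Part (iii) of the following lemma is a form of the duality theorem of \cite{FV}. We give a direct proof by Perron's method, which needs no regularity of $G$.

\begin{lem}\label{lem-smooth}
Let $w$ be a subsolution and $v$ a supersolution. Then
\begin{itemize}
\item[\rm(i)] $f\le v$ on $\Qb\times\M$ for every $f\in\F$;
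\item[\rm(ii)] $w\le g\le v$ at $t=T$;
\item[\rm(iii)] $\uV$ is a supersolution, and hence the smallest one.
\end{itemize}
\end{lem}

\begin{proof}
(i) Otherwise, for small $\kappa>0$, the function $f-v-\kappa\beta$ has a positive maximum over $\Qb\times\M$ at some $(p,i)$. There $v<f$, so either $p\in Q$ or $v(p,i)<g(p,i)$. Also $\sum_jq_{ij}v(p,j)\ge\sum_jq_{ij}f(p,j)$. The supersolution inequality gives $\op^uf+l+\kappa\le0$ at $(p,i)$ for some $u$, contradicting $f\in\F$.

(ii) Approximate $g$ uniformly by $C_b^\infty$ functions $g_-\le g\le g_+$. For large $C$ we have $g_--C(T-t)\in\F$, so $v\ge g_-$ at $t=T$. The argument of (i), with the signs reversed, gives $w\le g_++C(T-t)$.

(iii) The function $\uV$ is lower semicontinuous. It is bounded because, for large $C$, $-C(T+1-t)$ belongs to $\F$ and $C(T+1-t)$ is a supersolution. We proceed in two steps.

\medskip\noindent
Step 1. For $\eta>0$, let $M_\eta(a,b)=a+\gamma_\eta(b-a)$, where $\gamma_\eta$ is smooth and convex and $\gamma_\eta(r)=r^+$ for $|r|\ge\eta$. Then $\max(a,b)\le M_\eta(a,b)\le\max(a,b)+\eta$. Convexity, applied both to the diffusion term and to the switching term, gives
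\begin{equation}\label{eq-max}
\op^uM_\eta(f_1,f_2)\ge(1-\theta)\op^uf_1+\theta\op^uf_2,\qquad\theta=\gamma_\eta'(f_2-f_1)\in[0,1].
\end{equation}
Hence $M_\eta(f_1,f_2)-\eta\in\F$ whenever $f_1,f_2\in\F$. By a finite covering argument, if a continuous function is strictly smaller than $\uV$ on a compact subset of $\Qb\times\M$, then it is strictly smaller than some $f\in\F$ on that subset.

\medskip\noindent
Step 2. Suppose that $\uV(\cdot,i)-\varphi$ has a strict local minimum, equal to $0$, at $p$, where $p\in Q$ or $\uV(p,i)<g(p,i)$, and that the supersolution inequality fails. We may assume that $\varphi\in C_b^\infty$. Define
\[
\Phi(\cdot,i)=\varphi,\qquad\Phi(\cdot,j)=\uV(p,j)-\eta_0\quad(j\ne i).
\]
Choose in turn $\eta_0>0$, an open ball $B$ about $p$, and $\eta>0$, each sufficiently small. Writing $2B$ for the closed ball of twice the radius, we then have:
\begin{itemize}
\item $\op^u\Phi+l>0$ on $2B\times\{i\}$ for all $u$;
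\item $\varphi+3\eta<g(\cdot,i)$ on $2B\cap\partial Q$;
\item $\Phi+2\eta<\uV$ on the compact set $H=\big((2B\cap\Qb)\times\M\big)\setminus\big(B\times\{i\}\big)$.
\end{itemize}
By Step 1 there is $f\in\F$ with $f>\Phi+2\eta$ on $H$. Take a smooth $\zeta\ge0$ that vanishes on $B$ and equals $1$ outside $2B$. Put $\tilde\Phi=\Phi+\eta-C\zeta$, with $C$ so large that $\tilde\Phi<f-\eta$ on $(\Qb\times\M)\setminus(B\times\{i\})$, and let $\tilde f=M_\eta(f,\tilde\Phi)$.

On $\Qb\times\M$, the weight $\theta$ in \eqref{eq-max} vanishes outside $B\times\{i\}$. Hence $\op^u\tilde f+l\ge0$ on $\Qb\times\M\times U$. Where $\tilde f\ne f$ we have $\tilde f\le\varphi+3\eta$, so $\tilde f\le g$ on $\partial Q\times\M$. Thus $\tilde f\in\F$. But $\tilde f(p,i)\ge\varphi(p)+\eta>\uV(p,i)$, which contradicts the definition of $\uV$.
\end{proof}

\end{document}
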